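\documentclass[10pt,journal,twoside]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb, cite, booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\expn}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\lalm}{\ell_{\text{alm}}}
\newcommand{\lmax}{\ell_{\text{max}}}

\begin{document}

\title{Asymptotics of Group Testing with Unknown Gaps: Exact Capacities and Optimal Adaptive Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study group testing with $c$ defectives among $n$ items when each outcome only confines the number of pooled defectives to an interval. An adversary, who sees which defectives are pooled but not the rest of the pool, chooses among the permitted outcomes. This class contains binary fingerprinting, threshold group testing with an unknown gap, and counting with bounded errors.

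To every such model we attach an effective coalition size $D$, defined by a variational problem on the unit sphere. Whenever $D \gg \sqrt{c}$, the simple and joint capacities are both asymptotic to $1/(2D^2\ln 2)$. If also $D \ll c \ll n$, the optimal number of randomized adaptive tests for recovery with $o(c)$ errors is asymptotic to $2D^2\ln(n/c)$.

For $\ln c \ll \ln n$ and thresholds at distance $w \ll c$, we also find the cost of identifying as many defectives as the model allows, without false positives. It is asymptotically $2\max(w,D)^2\ln n$ if $D \gg \sqrt{c}$, and $c\log_2 n$ if $D \ll \sqrt{c}$. For counting with additive error $E$, where $\sqrt{c} \ll E \ll c$, it is $8E^2\ln n$, a factor $\pi^2$ above the cost of finding almost all defectives.
\end{abstract}

\section{Introduction}

\subsection{Fingerprinting}

\IEEEPARstart{A}{} distributor who wants to trace $c$ pirates among $n$ users knows very little about how they combine their copies. The marking assumption~\cite{boneh98} fixes their output in positions where they all hold the same symbol, and leaves it free everywhere else. In spite of this freedom the game has a clean value: for binary codes and large coalitions, the optimal length is asymptotically $2c^2\ln n$.

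\subsection{Group testing}

In group testing one searches for $c$ defectives among $n$ items by testing pools. Exact results usually require the response of a test to be known in full, but many tests come with a weaker specification. A threshold test is negative with at most $l$ defectives, positive with at least $u$, and unpredictable in between. A quantitative test may report the number of defectives only up to a given tolerance. Such problems lie between classical group testing and fingerprinting, and we ask what their exact values are.

\subsection{Model}

The set $\cC$ of defectives is unknown, and its size $c$ is known. The game has $\ell$ rounds.

\subsubsection{Encoder}

In each round the tester selects a pool, using secret coins and the earlier outcomes. We write $X_j = 1$ if item $j$ is pooled and $X_j = 0$ otherwise. The \textit{count} is $Z = \sum_{j\in\cC}X_j$.

\subsubsection{Collusion channel}

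An \textit{interval model} has finitely many outcomes $y$, each with integers $-1 \le l_y < u_y \le c+1$. Outcome $y$ is \textit{permitted} at count $z$ if $l_y < z < u_y$. Every count has a permitted outcome, and no outcome is permitted at all counts. An \textit{attack} returns a permitted outcome $Y$ in each round. It may use $\cC$, its own coins, and the present and past values of $(X_j)_{j\in\cC}$, and it need not be symmetric or memoryless. As in fingerprinting, it does not see the symbols of the other items. Our main examples are the following.
\begin{itemize}
\item \textit{Unknown gap.} For thresholds $0\le l<u\le c$, outcome $0$ is permitted if $z<u$ and outcome $1$ if $z>l$. Classical group testing is $(l,u)=(0,1)$, and the marking assumption is $(l,u)=(0,c)$. We put $m=\min(u,c-l)$.
\item \textit{Counting with error $E$.} An integer $y$ is permitted if $|y-z|\le E$.
\end{itemize}
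The \textit{resolution} $w$ is the least distance between two counts that share no permitted outcome. In the examples, $w=u-l$ and $w=2E+1$. Any $w$ consecutive counts share an outcome, so an attack can ignore $g=w-1$ defectives altogether.

\subsubsection{Decoder}

Finally the tester accuses a set $\cC'$. \textit{Almost complete recovery} means that $\cC'$ and $\cC$ differ in $o(c)$ items. \textit{Maximal recovery} means that $\cC'\subseteq\cC$ and $|\cC'|\ge c-g$. The goal must be met with probability $1-o(1)$, uniformly over all $\cC$ and all attacks, as $n\to\infty$. The model and $c$ may depend on $n$. We write $\lalm\sim L$ or $\lmax\sim L$ if $(1+o(1))L$ tests suffice for the respective goal and $(1-o(1))L$ tests are necessary for every scheme.

\subsubsection*{Capacities}

Following~\cite{huang12,laarhoven14}, draw a bias $P\in(0,1)$ and let $X_1,\dots,X_c$ be independent Bernoulli($P$) variables. The simple and joint capacities, in bits, are
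\begin{align*}
C^s &= \sup\inf I(X_1;Y|P), \\
C^j &= \sup\inf \tfrac1c I(X_1,\dots,X_c;Y|P).
\end{align*}
The supremum is over the law of $P$, and the infimum is over channels from $Z$ to permitted outcomes.

\subsection{Related work}

Tardos~\cite{tardos03} showed that fingerprinting codes have optimal length $\Theta(c^2\ln n)$. The constant $2$ comes from the work of Amiri and Tardos~\cite{amiri09} and of Huang and Moulin~\cite{huang12}, who analyzed the large-coalition game under a regularity assumption on the attack. Describing this limit by Fisher information and by maps between spheres goes back to~\cite{huang12,boesten11}. Matching score functions appear in~\cite{oosterwijk13,laarhoven14b}. Sequential Tardos schemes~\cite{laarhoven13tit,steinke15} find whole coalitions in $O(c^2\ln n)$ rounds, and such schemes were carried over to group testing in~\cite{laarhoven13}.

Classical group testing takes $c\log_2 n$ tests~\cite{sebo85}. Damaschke~\cite{damaschke06} introduced thresholds with a gap. For zero-error non-adaptive designs and fixed thresholds, the number of tests grows roughly as $c^{g+2}\ln n$~\cite{cheraghchi13}. That setting is more demanding than ours, since the outcomes may depend on the whole pool. Known random behavior in the gap was studied in~\cite{chan13}, and sharp results without a gap were recently obtained in~\cite{hofstad26,coja26}. For counting queries, the reconstruction attack of Dinur and Nissim~\cite{dinur03} tolerates errors below the square root of the database size, and Steinke and Ullman~\cite{steinke15} use fingerprinting to tolerate errors of linear size.

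Our starting point is the paper of Laarhoven~\cite{laarhoven14}, which computes simple and joint capacities for a list of known channels. It treats the coin-flip and interleaving gaps numerically, names the unknown gap without analyzing it, and asks what adaptivity can gain. We know of no published exact asymptotics for an unknown gap other than the marking assumption.

\subsection{Contributions and outline}

Section~\ref{sec:size} defines the effective coalition size $D$ of an interval model. Section~\ref{sec:cap} shows that both capacities are asymptotic to $1/(2D^2\ln 2)$ when $D\gg\sqrt c$. Section~\ref{sec:alm} proves that $\lalm\sim 2D^2\ln(n/c)$ when $\sqrt c\ll D\ll c\ll n$. Section~\ref{sec:max} determines $\lmax$ for the two main examples, in the ranges listed in Table~\ref{tab}. We close with a discussion (Section~\ref{sec:disc}) and open problems (Section~\ref{sec:open}).

\begin{table*}[!t]
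\renewcommand{\arraystretch}{1.4}
\caption{Asymptotically optimal numbers of adaptive tests. The last column and the row $w^2\ll m$ assume $\ln c\ll\ln n$. The other entries only need $c\ll n$.\label{tab}}
\centering
\begin{tabular}{lllll}\toprule
Model & Range & Effective size $D$ & Almost complete & Maximal \\ \midrule
Any interval model & $\sqrt c\ll D\ll c$ & Equation~\eqref{eq:D} & $2D^2\ln(n/c)$ & -- \\
Unknown gap, wide & $w^2\gg m$, $w\ll c$ & Equation~\eqref{eq:Dthr} & $2D^2\ln(n/c)$ & $2\max(w,D)^2\ln n$ \\
\quad with $l=0$ & $1\ll u\ll c$ & $\frac2\pi\sqrt{cu}$ & $\frac{8}{\pi^2}cu\ln(n/c)$ & $\frac{8}{\pi^2}cu\ln n$ \\
Unknown gap, narrow & $w^2\ll m$ & $o(\sqrt c)$ & $c\log_2 n$ & $c\log_2 n$ \\
Counting with error $E$ & $\sqrt c\ll E\ll c$ & $\frac2\pi E$ & $\frac{8}{\pi^2}E^2\ln(n/c)$ & $8E^2\ln n$ \\ \bottomrule
\end{tabular}
\end{table*}

In the proofs, information is measured in nats and $\eps$ is a small constant with $1/\eps$ an integer. Constants in $O(\eps)$ are absolute, and those in $O_\eps(\cdot)$ depend only on $\eps$. Estimates hold for large $n$, and the theorems follow by letting $\eps\to0$ slowly.

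\section{Effective coalition size}
\label{sec:size}

\subsection{Definition and examples}

Let $\varphi(p)=2\arcsin\sqrt p$, so that $\varphi'(p)=1/\sqrt{p(1-p)}$. This derivative lies between the maximum and the sum of $p^{-1/2}$ and $(1-p)^{-1/2}$. Hence for $0\le a<b\le1$,
\begin{align}
\frac{1}{\sqrt{\min(b,1-a)}}\le\frac{\varphi(b)-\varphi(a)}{b-a}\le\frac{4}{\sqrt{\min(b,1-a)}}. \label{eq:phi}
\end{align}
Put $J_y=(\varphi(l_y/c),\varphi(u_y/c))$, with endpoint $-\infty$ if $l_y=-1$ and $+\infty$ if $u_y=c+1$. These open intervals cover $\mathbb R$.

A \textit{path} for a family of intervals $(J_y)$ is a Lipschitz map $\gamma=(\gamma_y)$ with $\gamma_y\ge0$, $\sum_y\gamma_y^2=1$, and $\gamma_y=0$ outside $J_y$. Its \textit{speed} is its Euclidean Lipschitz constant. One should think of $\gamma_y^2$ as the probability of outcome $y$. Let $v$ be the infimum of the speeds of all paths on $\mathbb R$, and define
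\begin{align}
D=\frac{c}{2v}. \label{eq:D}
\end{align}

\begin{proposition}\label{prop:ex}
For an unknown gap,
\begin{align}
D=\frac{2c}{\pi}\left(\arcsin\sqrt{u/c}-\arcsin\sqrt{l/c}\right), \label{eq:Dthr}
\end{align}
and $D=\Theta(w\sqrt{c/m})$. For counting with error $1\ll E\ll c$, we have $D\sim 2E/\pi$.
\end{proposition}

\begin{IEEEproof}
For a gap, a path must traverse a quarter circle between $\varphi(l/c)$ and $\varphi(u/c)$, and constant speed is best. The order of $D$ follows from~\eqref{eq:phi}.

For counting, put $N=E+1$ and parametrize by the real variable $z=cp$. Then $dz/d\varphi\le c/2$, with asymptotic equality if $z\sim c/2$. Take $\gamma_y(z)=\cos(\pi(z-y)/2N)$ when $N$ divides $y$ and $|z-y|<N$, and $\gamma_y(z)=0$ otherwise, and keep $\gamma$ constant outside $[0,c]$. This path shows that $v\le\pi c/4N$.

Conversely, let $N\ll M\ll c$, and let $\chi(z)=\cos(\pi(z-c/2)/2M)$ for $|z-c/2|\le M$ and $\chi=0$ elsewhere. For any path, $\chi\gamma_y$ is supported in an interval of length $2N$. Since $\gamma\cdot\gamma'=0$, Wirtinger's inequality gives
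\begin{align*}
\int\chi'^2+\int\chi^2\|\gamma'\|^2=\sum_y\int((\chi\gamma_y)')^2\ge\frac{\pi^2}{4N^2}\int\chi^2 .
\end{align*}
As $\int\chi'^2=(\pi/2M)^2\int\chi^2$, we get $v\ge(1-o(1))\pi c/4N$.
\end{IEEEproof}

The marking assumption has $D=c$, which explains the name. The squared cosine used for counting is the classical minimizer of Fisher information on an interval~\cite{bickel81}.

\subsection{An attack and a score function}

We now extract a strategy for each player, with bounds that are uniform over all models. In the rest of this section and in Sections~\ref{sec:cap} and~\ref{sec:alm} we use the coordinate $x(p)=v\varphi(p)$, and rescale the $J_y$ accordingly. The infimum of the speeds is then $1$.

Let $\delta=\eps^3$. The \textit{windows} are $I_\nu=(\frac{\nu-2}{\eps},\frac{\nu+2}{\eps})$ for $\nu\in\mathbb Z$. Obtain $J_y^+$ by moving each finite endpoint of $J_y$ outward to the grid $\delta\mathbb Z$, over a distance between $\delta$ and $2\delta$. Obtain $J_y^-$, which may be empty, by moving inward in the same way. We use three operations on paths.

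\textit{Merging.} Replacing several coordinates by their Euclidean norm does not increase the speed.

\textit{Trimming.} Let $\gamma$ be a path for $(J_y^+)$ on a window $I$, of speed at most $2$. Put $\tau_y^2=2\delta\int_I\gamma_y'^2$, so that $\|\tau\|\le6\eps$. Consider a point of $I\setminus J_y$ at distance more than $2\delta$ from the ends of $I$. It is within $2\delta$ of a zero of $\gamma_y$, so $\gamma_y\le\tau_y$ there by Cauchy--Schwarz. Thus normalizing the vector $((\gamma_y-\tau_y)_+)_y$ gives a path for $(J_y)$ on $I$ minus these margins. The speed grows by a factor at most $1/(1-6\eps)$. The same operation leads from $(J_y)$ to $(J_y^-)$.

\textit{Gluing.} Fix a smooth $\chi\ge0$ supported in $[-1,1]$ with $\sum_\nu\chi(x-\nu)^2=1$. Given paths $\gamma^\nu$ of speed at most $v_0$ on the middle halves of the windows, put $\Gamma_{\nu,y}(x)=\chi(\eps x-\nu)\gamma_y^\nu(x)$. Then $\|\Gamma\|=1$ and $\|\Gamma'\|^2\le v_0^2+O(\eps^2)$, because $\gamma^\nu\cdot(\gamma^\nu)'=0$. This is the computation behind the IMS localization formula~\cite{cycon87}.

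\begin{lemma}\label{lem:attack}
There are smooth functions $\Gamma_{\nu,y}\ge0$ on $\mathbb R$ with $\|\Gamma\|=1$, $\|\Gamma'\|\le1+O(\eps)$ and $|\Gamma_{\nu,y}''|=O_\eps(1)$. The function $\Gamma_{\nu,y}$ vanishes outside $I_\nu\cap J_y$, and only $O_\eps(1)$ outcomes $y$ are used for each $\nu$. Moreover $\Gamma$ is constant within distance $\delta/16$ of $x(0)$, and likewise of $x(1)$.
\end{lemma}

\begin{IEEEproof}
Take a path of speed at most $1+\eps$. On each window, trim it to $(J_y^-)$, and merge coordinates whose intervals $J_y^-$ have the same trace on the window, keeping one representative. This leaves $O_\eps(1)$ coordinates. Convolve with a smooth probability density supported in $(-\delta/2,\delta/2)$, normalize, and glue.

Finally compose with a smooth map $\varpi$ such that $0\le\varpi'\le1$, $|\varpi''|=O_\eps(1)$, $|\varpi(x)-x|\le\delta/2$, and $\varpi'=0$ within $\delta/16$ of $x(0)$ and $x(1)$. The convolution and the composition together widen each $J_y^-$ by less than $\delta$, so it stays inside $J_y$.
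\end{IEEEproof}

For a density $f$ and functions $B_y$, define
\begin{align}
G_y=-\frac{(fB_y)'}{f}-\frac{B_y^2}{2}. \label{eq:G}
\end{align}

\begin{lemma}\label{lem:dual}
There are a window $I$, a smooth positive probability density $f$ on its closure, and smooth functions $B_y$ compactly supported in $I$, such that $|B_y|,|G_y|=O_\eps(1)$ and
\begin{align}
\int_I f(x)\min_{y:\,x\in J_y^+}G_y(x)\,dx\ge2-O(\eps). \label{eq:dual}
\end{align}
\end{lemma}

\begin{IEEEproof}
On some window $I$, every path for $(J_y^+)$ has speed above $1-10\eps$. Otherwise trimming, gluing and merging would give a path for $(J_y)$ on $\mathbb R$ of speed below $1$.

Consider the measurable maps $\theta$ from $I$ to probability vectors, with $\theta_y=0$ almost everywhere outside $J_y^+$. They form a convex, weak-$*$ compact set. For $f$ as in the statement and smooth $b_y$ compactly supported in $I$, put
\begin{align*}
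\Phi(\theta;f,b)=\int_I\sum_y\theta_y\left(-b_y'-\frac{b_y^2}{2f}\right).
\end{align*}
This is continuous and affine in $\theta$, and concave in $(f,b)$. By the minimax theorem~\cite{fan53}, $\sup_{f,b}\min_\theta\Phi=\min_\theta\sup_{f,b}\Phi$.

Suppose that $\sup_{f,b}\Phi(\theta;f,b)\le2v_0^2$. Let $\zeta$ be a smooth density compactly supported in $I$, and let $\beta_y$ be constants. Take $f=(1-a)\zeta+a/|I|$ and $b_y=(1-a)\beta_y\zeta$, and let $a\to0$. This gives
\begin{align*}
\sum_y\left(-\beta_y\int\theta_y\zeta'-\frac{\beta_y^2}{2}\int\theta_y\zeta\right)\le2v_0^2 .
\end{align*}
Let $\zeta$ run over the translates of a mollifier, and optimize over $\beta$. The mollified map $\bar\theta$ then satisfies $\sum_y\bar\theta_y'^2/\bar\theta_y\le4v_0^2$, where the sum is over positive coordinates. So $\sqrt{\bar\theta}$ is $v_0$-Lipschitz. Shrinking the mollifier shows that $\sqrt\theta$ agrees almost everywhere with a $v_0$-Lipschitz map. This map is a path, since all components of $I\setminus J_y^+$ have positive length. Hence $v_0>1-10\eps$.

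So some pair $(f,b)$ has $\min_\theta\Phi\ge2-O(\eps)$, which is~\eqref{eq:dual} for $B_y=b_y/f$. Up to translation and repetition, there are only $O_\eps(1)$ families of traces $J_y^+\cap I$. Fixing one solution for each family gives the uniform bounds.
\end{IEEEproof}

\section{Simple and joint capacities}
\label{sec:cap}

\begin{theorem}\label{thm:cap}
For every sequence of interval models with $D^2/c\to\infty$,
\begin{align*}
C^s\sim C^j\sim\frac{1}{2D^2\ln2}.
\end{align*}
\end{theorem}

We assume $D^2/c\to\infty$, or equivalently $v^2/c\to0$, throughout this section. A path takes orthogonal values at $p=0$ and $p=1$, so $D\le c$ and thus $c\to\infty$.

\subsection{Upper bound}

The \textit{smooth attack} draws $(\nu,y)$ with probability $\Gamma_{\nu,y}(x(z/c))^2$ at count $z$, and outputs $y$. The next lemma says that its output can be predicted well after leaving out a random part of the coalition.

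\begin{lemma}\label{lem:leave}
Let $k=\lceil\eps c\rceil$. Fix a pool with count $z=cp$, and let $\hat p$ be the pooled fraction of a uniformly random set of $c-k$ defectives. Write $x=x(p)$ and $\hat x=x(\hat p)$. There are distributions $Q_{\hat x}$, not depending on $z$, such that
\begin{align*}
\expn\,\KL\left(\Gamma(x)^2\,\|\,Q_{\hat x}\right)\le(1+O(\eps))\frac{k}{2D^2}.
\end{align*}
\end{lemma}

\begin{IEEEproof}
Put $\Xi=\hat x-x$ and $\sigma^2=v^2k/((c-k)(c-1))$. Then $\sigma\to0$, and the claimed bound is $(2+O(\eps))\sigma^2$.

If $z\in\{0,c\}$ then $\Xi=0$. Otherwise $\hat p$ has variance $\sigma^2p(1-p)/v^2$. Let $V$ be its standardization. Up to sign, $V$ is also the standardized count among the $k$ omitted defectives. Even central moments of a hypergeometric variable are at most those of the corresponding binomial~\cite{hoeffding63}, and $kp(1-p)\ge\eps/2$. So $\expn V^6=O_\eps(1)$. By~\eqref{eq:phi} we have $|\Xi|\le4\sigma|V|$. We claim that
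\begin{align}
\expn\|\Gamma(x)-\Gamma(\hat x)\|^2\le(1+O(\eps))\sigma^2. \label{eq:hell}
\end{align}
If $x$ is within $\delta/32$ of $x(0)$ or $x(1)$, the left side is at most $2\pr(|\Xi|>\delta/32)=o(\sigma^2)$. Otherwise $cp(1-p)\to\infty$ uniformly. Then $\Xi/\sigma-V\to0$ in probability, and the moment bound gives $\expn\Xi^2\sim\sigma^2$. This proves~\eqref{eq:hell}.

For each coordinate $a=(\nu,y)$ in use, let $\tau_a=\tau_0\sigma/(1+|\hat x-\nu/\eps|)$, with $\tau_0=\tau_0(\eps)>0$ so small that $\|\tau\|\le\eps\sigma$. Put $b_a=\Gamma_a(\hat x)+\tau_a$, and let $Q_{\hat x}$ be proportional to $b_a^2$. Comparing second derivatives shows that $2t^2\ln t-t^2+1\le2(t-1)^2+(t-1)_+^3$. Together with $\ln\|b\|^2\le\|b\|^2-1$, this gives
\begin{align*}
\KL\left(\Gamma(x)^2\|Q_{\hat x}\right)\le2\|\Gamma(x)-b\|^2+\sum_a\frac{(\Gamma_a(x)-b_a)_+^3}{b_a}.
\end{align*}
By~\eqref{eq:hell}, the first term has mean at most $(2+O(\eps))\sigma^2$.

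Only the $O_\eps(1)$ coordinates with $\Gamma_a(x)>0$ contribute to the sum, and for these $1/b_a=O_\eps((1+|\Xi|)/\sigma)$. A nonnegative function with bounded second derivative satisfies $\Gamma_a'^2\le2\Gamma_a\sup|\Gamma_a''|$. So $|\Gamma_a(x)-\Gamma_a(\hat x)|$ is $O_\eps(\sqrt{b_a}|\Xi|+\Xi^2)$, and it is also at most $2|\Xi|$. The sum is therefore $O_\eps(|\Xi|^3+|\Xi|^5(1+|\Xi|)/\sigma)$, which has mean $O_\eps(\sigma^3)$.
\end{IEEEproof}

\subsection{Lower bound}

For later use we let the items carry weights. Fix a constant $\eta>0$, a \textit{cap} $1\le\Omega\le c$, and a \textit{rate} $0<r\le1/c$. A \textit{weighted test} takes weights $\omega_j\in\{0\}\cup[\eta,\Omega]$ and performs one random test. It gives a score $s_j$ to each item of positive weight, and it may declare the round \textit{bad}. Write $\omega(\cC)=\sum_{j\in\cC}\omega_j$. We require the following for some constant $K_0\ge1$, uniformly over weights and attacks, and conditionally on the past.
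\begin{itemize}
\item[(T1)] We have $s_j\le1$ and $\expn s_j^2\le K_0r$. If $j\notin\cC$, then also $\expn e^{s_j}\le1$ and $\expn s_j\ge-K_0r$.
\item[(T2)] If $\omega(\cC)\le(1+\eta)c$, then
\begin{align*}
\textstyle\expn\sum_{j\in\cC}\omega_js_j\ge cr\,(1-K_0\pr(\text{bad})).
\end{align*}
\item[(T3)] If $c\le\omega(\cC)\le(1+\eta)c$, then $\pr(\text{bad})=o(1)$.
\end{itemize}

All our weighted tests have the following form. Draw $t$ from a density $f$ on an interval, and pool the items independently with probabilities $p_j(t)$. If $\omega_j=0$ then $p_j$ is constant. Otherwise $p_j$ is Lipschitz, piecewise smooth, and bounded away from $0$ and $1$, and we write $\dot\varphi_j=\frac{d}{dt}\varphi(p_j(t))$. Given functions $B_y$ and a number $H$, set $\kappa=1/((1+\eps)H)$ and
\begin{gather}
U_j=\frac{X_j-p_j}{\sqrt{p_j(1-p_j)}},\qquad \xi_j=\frac{\kappa B_Y(t)\dot\varphi_j}{\omega_j},\nonumber\\
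s_j=\xi_jU_j-\tfrac12(1+\eps)\xi_j^2. \label{eq:score}
\end{gather}
This is a second-order log-likelihood score in the spirit of~\cite{oosterwijk13,laarhoven14b}. Sums over $\cC$ below omit items of weight zero.

\begin{lemma}\label{lem:drift}
Suppose each $fB_y$ is Lipschitz and vanishes at both ends of the interval. If $\sum_{j\in\cC}\dot\varphi_j^2/\omega_j\le H$ for all $t$, then
\begin{align*}
\textstyle\expn\sum_{j\in\cC}\omega_js_j\ge\kappa\,\expn G_Y(t).
\end{align*}
If $|\xi_jU_j|=o(1)$ and $\xi_j^2=O_\eps(r)$ uniformly, then (T1) holds.
\end{lemma}

\begin{IEEEproof}
Let $\theta_y(t)=\pr(Y=y|t)$. The attack depends on $t$ only through $(X_j)_{j\in\cC}$. Differentiating the product measure, as in~\cite{tardos03,steinke15}, gives
\begin{align}
\textstyle\theta_y'(t)=\expn\left[1_{Y=y}\sum_{j\in\cC}\dot\varphi_jU_j\,\middle|\,t\right]. \label{eq:der}
\end{align}
So $\sum\omega_j\xi_jU_j$ has mean $\kappa\sum_y\int fB_y\theta_y'=-\kappa\sum_y\int(fB_y)'\theta_y$. Also $(1+\eps)\sum\omega_j\xi_j^2\le\kappa B_Y^2$. By~\eqref{eq:G} this proves the first claim.

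For $j\notin\cC$, the variable $U_j$ has mean $0$ and variance $1$ given $(t,Y)$. The claims about such $j$ follow from $e^a\le1+a+\frac12(1+\eps)a^2$ for $|a|\le\eps$. The bound on $\expn s_j^2$ only uses $\expn U_j^2=1$.
\end{IEEEproof}

\begin{lemma}\label{lem:window}
If $D=o(c)$, there is a weighted test with $\eta=\eps^5$, $\Omega=1/\eps$ and $r=(1-O(\eps))/(2D^2)$. If all weights are $1$, the assumption $D=o(c)$ is not needed and all items have the same bias.
\end{lemma}

\begin{IEEEproof}
Take $I,f,B_y$ from Lemma~\ref{lem:dual}. Let $p_*=1/(D\sqrt c)$, so that $D^{-2}\ll p_*\ll1/c$. Let $p(t)$ be the point of $[p_*,1-p_*]$ for which $x(p)$ is closest to $t$, and let $p_0$ be its value at the left end of $I$. Put
\begin{align*}
p_j(t)=p_0+\omega_j(p(t)-p_0),\qquad H=(1+\eps)c/v^2 .
\end{align*}
The round is bad if $t\notin J_Y^+$.

If $D=o(c)$ then $v\to\infty$, so $p-p_0=o(1)$ on $I$. In this case we may assume $p_0\le\frac12$, since complementing all pools reflects the model. In both cases of the lemma, items of positive weight then have $p_j\ge\eta p$ and $1-p_j\sim1-p$.

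We have $|\dot p|\le\sqrt{p(1-p)}/v$. The function $\omega\mapsto\omega/(p_0+\omega(p-p_0))$ is concave and nondecreasing. So if $\omega(\cC)\le(1+\eta)c$, Jensen's inequality gives
\begin{align*}
\sum_{j\in\cC}\frac{\dot\varphi_j^2}{\omega_j}=\sum_{j\in\cC}\frac{\dot p^2\,\omega_j}{p_j(1-p_j)}\le\frac{(1+\eta+o(1))c}{v^2}\le H.
\end{align*}
By~\eqref{eq:dual}, $\expn G_Y(t)\ge2-O(\eps)-O_\eps(\pr(\text{bad}))$. Since $2\kappa/c=(1-O(\eps))/(2D^2)$, Lemma~\ref{lem:drift} gives (T2). Next, $|\xi_j|=O_\eps(1/D)$ and $|U_j|=O_\eps(p_*^{-1/2})$, which gives (T1).

For (T3), first suppose that $x(p(t))=t$. The mean $\bar p$ of $Z/c$ lies between $p$ and $p+\eta(p-p_0)$, and equals $p$ for unit weights. Hence $|x(\bar p)-t|=O(\eta|I|)\le\delta/2$. The variance of $Z$ is at most $c\bar p(1-\bar p)$, so by~\eqref{eq:phi} the second moment of $x(Z/c)-x(\bar p)$ is at most $16v^2/c=o(1)$. As $x(Z/c)\in J_Y$, the round is bad with probability $o(1)$.

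If $t<x(p_*)$, then all biases equal $p_*$, and $Z=0$ with probability $1-o(1)$. In that event $J_Y^+\supseteq(-\infty,\delta)$, which contains $t$ because $x(p_*)=o(1)$. The case $t>x(1-p_*)$ arises only for unit weights and is symmetric.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:cap}]
For independent, identically distributed inputs and a symmetric channel, $I(X_a;Y|X_1,\dots,X_{a-1},P)$ is nondecreasing in $a$. So $C^s\le C^j$, and the joint payoff is at most
\begin{align*}
\tfrac1kI(X_1,\dots,X_k;Y|X_{k+1},\dots,X_c,P).
\end{align*}
For the smooth attack, Lemma~\ref{lem:leave} bounds this by $(1+O(\eps))/(2D^2)$.

Conversely, use the test of Lemma~\ref{lem:window} with unit weights and $P=p(t)$. We have $\expn e^{s_1}\le1$ when $X_1$ and $Y$ are made independent given $t$. The variational formula for relative entropy gives $I(X_1;Y|P)=I(X_1;Y|t)\ge\expn s_1$. By symmetry, (T2) and (T3), this is at least $(1-O(\eps))/(2D^2)$ for every channel.
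\end{IEEEproof}

\section{Almost complete recovery}
\label{sec:alm}

Theorem~\ref{thm:cap} concerns symmetric attacks and independent symbols. It does not limit adaptive testers, and it does not give a scheme against attacks that sacrifice a few defectives to protect the others. The next result does both.

\begin{theorem}\label{thm:alm}
For every sequence of interval models with $D^2/c\to\infty$, $D=o(c)$ and $c=o(n)$,
\begin{align*}
\lalm\sim2D^2\ln(n/c).
\end{align*}
\end{theorem}

\subsection{Reweighting}

We lower the weight of an item as evidence against it accumulates, so that the defectives that lag behind must influence the outcomes. Capped exponential weights come from smooth boosting~\cite{impagliazzo95,servedio03}, and the registers below are cumulative sums in the sense of Page~\cite{page54}. The difficulty here is that the tester cannot normalize the weights, since $\omega(\cC)$ is unknown. The bad rounds take the place of this normalization.

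\begin{proposition}\label{prop:boost}
Let $c,\Lambda\to\infty$, and take a weighted test with $\eta$ small. There is a procedure that accuses each non-defective with probability at most $e^{-\Lambda}$. With probability $1-o(1)$ it finishes within
\begin{align*}
\ell=(1+O(\eta))\,\frac{\Lambda+O_{\eta,K_0}(\ln2\Omega)}{r}
\end{align*}
rounds, leaving fewer than $c/\Omega$ defectives unaccused.

Suppose the procedure is then continued up to a stopping time, with weight $\Omega$ for all unaccused items, using tests that satisfy (T1), (T2) and $\pr(\mathrm{bad})=o(1)$. Then the same bounds hold for the whole run.
\end{proposition}

\begin{IEEEproof}
Put $\beta=\eta/K_0$ and $\Psi(R)=1+\beta(e^R-1-R)$. Choose a constant $\Delta_0\ge1/\eta$ such that $\Psi(R)\ge e^{(1-\eta)R}$ for $R\ge\Delta_0$. Let
\begin{gather*}
k_0=\lceil\log_{1+\eta}\Omega\rceil,\quad K=\lceil(k_0+1/\eta)/\eta\rceil,\quad K'=K+k_0,\\
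\Delta=\Delta_0+\frac{\Lambda}{(1-3\eta)K},\qquad \ell=\left\lceil\frac{(1+20\eta)K\Delta}{r}\right\rceil.
\end{gather*}

\textit{The procedure.} Each item has a level $L_j$ and a register $R_j$, both initially $0$. After a round, $R_j$ becomes $\max(0,R_j+s_j)$. If this is at least $\Delta$, then $L_j$ increases by $1$ and $R_j$ is reset to $0$. An item that reaches level $K$ is accused and gets weight $0$.

There are $K'$ stages $k=-k_0,\dots,K-1$. In stage $k$ an unaccused item has weight
\begin{align*}
\omega_j=\max(\eta,\lambda_j),\qquad\lambda_j=\Omega\min\left(1,(1+\eta)^{k-L_j}\right).
\end{align*}
A stage ends as soon as its number of bad rounds reaches $\beta N+\beta\ell/K'$, where $N$ is its number of rounds so far. We abort after $\ell$ rounds in total.

\textit{Non-defectives.} The function $\Psi$ has its minimum $1$ at $0$. For $j\notin\cC$, (T1) gives
\begin{align*}
\expn\Psi(\max(0,R_j+s_j))\le\Psi(R_j)+\eta r\le e^{\eta r}\Psi(R_j).
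\end{align*}
A reset does not increase $\Psi(\Delta)^{L_j}\Psi(R_j)$. So $j$ is accused with probability at most $e^{\eta r\ell}\Psi(\Delta)^{-K}\le e^{-(1-3\eta)K\Delta}\le e^{-\Lambda}$.

\textit{Normalization.} Call a stage \textit{correct} if $\omega(\cC)<c$ when it ends. Initially $\omega(\cC)\le c$. Weights do not increase within a stage, and they grow by a factor at most $1+\eta$ between stages. So $\omega(\cC)\le(1+\eta)c$ as long as all completed stages are correct.

While also $\omega(\cC)\ge c$, (T3) gives $\pr(\text{bad})\le\beta/2$. Then $\exp(\#\text{bad}-\beta N)$ is a supermartingale within the stage. Hence some stage is incorrect with probability at most $K'e^{-\beta\ell/K'}$. This is $o(1)$, since $K'=O_\eta(\ln c)$ and $\ell/K'\ge c$. In the last stage all unaccused items have weight $\Omega$, so its correctness means that fewer than $c/\Omega$ defectives remain.

\textit{The total score is small.} Stop the run at the first incorrect stage. Let $S$ be the sum of $\omega_js_j$ over all rounds and all $j\in\cC$. Consider a period in which $L_j$ is constant. In it $\omega_j$ is nondecreasing, $R_j$ is nonnegative, and $s_j$ is at most the increment of $R_j$. By summation by parts, the period contributes at most $\Delta+1$ times its last weight.

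The last weights of unfinished periods sum to at most $(1+\eta)c$. There are at most $cK$ finished periods, each with last weight at most $\lambda_j+\eta$. To sum these $\lambda_j$, consider the potential
\begin{align*}
\sum_{j\in\cC:\,L_j<K}\ \sum_{a\le k-L_j}\Omega\min(1,(1+\eta)^a).
\end{align*}
It is nonnegative, and initially at most $(1+\eta)c/\eta$. It drops by at least $\lambda_j$ when $L_j$ increases. It rises by at most $(1+\eta)c$ at each of the $K'-1$ changes of stage. Therefore
\begin{align}
S&\le(\Delta+1)c\left[(1+\eta)(1/\eta+K')+\eta K\right]\nonumber\\
&\le(1+6\eta)cK\Delta. \label{eq:S}
\end{align}

\textit{A long run has a large total score.} The stages contain at most $2\beta\ell+K'\le3\beta\ell$ bad rounds. By Chebyshev's inequality for martingales, the conditional probabilities of a bad round sum to at most $(3\beta+o(1))\ell$, with probability $1-o(1)$. By (T1) and Cauchy--Schwarz, the martingale part of $S$ has variance at most $4K_0c^2r\ell$. This is $o((cr\ell)^2)$, as $r\ell\ge\Lambda$. So outside an event of probability $o(1)$, a run of $\ell$ rounds has $S\ge(1-4\eta)cr\ell$ by (T2). This contradicts~\eqref{eq:S}.

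A continuation uses the weights of the last stage, and adds $o(\ell)$ to the sum of the probabilities of bad rounds. So all estimates apply to it unchanged.
\end{IEEEproof}

\subsection{The optimal number of tests}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:alm}]
Apply Proposition~\ref{prop:boost} to Lemma~\ref{lem:window}, with $\Lambda=(1+\eps)\ln(n/c)$. This takes $(2+O(\eps))D^2\ln(n/c)$ tests and misses at most $\eps c$ defectives. The expected number of false accusations is at most $c(c/n)^\eps=o(c)$.

For the converse, let the defectives $j_1,\dots,j_c$ be a uniformly random ordered tuple. Use the smooth attack and reveal the pairs $(\nu,y)$. Let $\mathbf Y$ be the transcript, and condition throughout on the coins of the tester. We may assume $|\cC'|\le2c$. By symmetry each $j_a$ is accused with the same probability $q=1-o(1)$. Given any of the other defectives, $j_a$ is uniform on at least $n-c$ items. The chain rule and data processing for the events $j_a\in\cC'$ give, for any $k\le c$,
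\begin{multline}
I(j_1,\dots,j_k;\mathbf Y|j_{k+1},\dots,j_c)\\ \ge k\left(q\ln\frac{n-c}{2c}-\ln2\right). \label{eq:fano}
\end{multline}
Take $k=\lceil\eps c\rceil$. In each round, compute $\hat x$ from $j_{k+1},\dots,j_c$ and the pool. The left side of~\eqref{eq:fano} is at most the sum over all rounds of $\expn\,\KL(\Gamma(x)^2\|Q_{\hat x})$. Given $\cC$ and the past outcomes, the pool is fixed and the ordering of $\cC$ is still uniform, because the attack is symmetric. So Lemma~\ref{lem:leave} bounds the sum by $(1+O(\eps))\ell k/(2D^2)$.
\end{IEEEproof}

Adaptivity cannot be dropped once $D^2/c\gg\ln(c\ln n)$.

\begin{proposition}\label{prop:non}
Under the assumptions of Theorem~\ref{thm:alm}, non-adaptive almost complete recovery needs more than $\frac14e^{D^2/(8c)}$ tests.
\end{proposition}

\begin{IEEEproof}
A path of speed below $\sqrt2$ is not orthogonal at two points at distance $1$. So every closed interval of length $1$ lies in some $J_y$. The attack fixes $\lceil c/2\rceil$ random defectives, and computes $\hat x$ from them alone. It returns an outcome with $[\hat x-\frac12,\hat x+\frac12]\subset J_y$, chosen by a fixed rule, unless this outcome is not permitted.

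The Chernoff bound holds for sampling without replacement~\cite{hoeffding63}. Bernoulli distributions satisfy $\KL(a\|b)\ge-2\ln\cos\frac{\varphi(a)-\varphi(b)}{2}\ge\frac14(\varphi(a)-\varphi(b))^2$. So an exception has probability at most $2e^{-D^2/(8c)}$ per test. With the stated number of tests, there is no exception with probability at least $\frac12$. For random $\cC$, a list of at most $2c$ items computed from the exception-free outcomes contains only $o(c)$ of the other defectives on average.
\end{IEEEproof}

\section{Maximal recovery}
\label{sec:max}

\begin{theorem}\label{thm:max}
Let $\ln c=o(\ln n)$.
\begin{itemize}
\item[(a)] For an unknown gap with $w^2/m\to\infty$ and $w=o(c)$, we have $\lmax\sim2\max(w,D)^2\ln n$.
\item[(b)] For an unknown gap with $w^2/m\to0$, we have $\lmax\sim c\log_2n$, and the same holds for $\lalm$.
\item[(c)] For counting with error $\sqrt c\ll E\ll c$, we have $\lmax\sim8E^2\ln n$.
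\end{itemize}
\end{theorem}

\subsection{The last defectives}

To defeat maximal recovery, it suffices to protect $w$ defectives. An adaptive tester may concentrate on one of them, so the attack keeps an account of what each has leaked. This resembles individual privacy accounting~\cite{feldman21}. We update the accounts in only a few random rounds, so that they themselves leak little.

\begin{proposition}\label{prop:last}
Consider any interval models with $w\to\infty$ and $\ln c=o(\ln n)$, and fix $\zeta\in(0,2)$. There is an attack against which every scheme with at most $(2-\zeta)w^2\ln n$ tests achieves maximal recovery of a uniformly random $\cC$ with probability $o(1)$.
\end{proposition}

\begin{IEEEproof}
We may assume $\ell=\lfloor(2-\zeta)w^2\ln n\rfloor$. Order the defectives at random and reveal $j_{w+1},\dots,j_c$. It suffices to show that a single guess $\hat\jmath$ of the tester is unlikely to be one of $j_1,\dots,j_w$. Write $X_a$ for the symbol of $j_a$.

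If the revealed defectives contribute $z_0$ to the count, some outcome is permitted on $[z_0,z_0+w-1]$ and some on $[z_0+1,z_0+w]$. The attack selects the first or the second according to a bit, which we also reveal. This is allowed provided that the bit obeys the marking assumption for $X_1,\dots,X_w$.

\textit{The attack.} Fix a continuously differentiable increasing bijection $\psi:[0,1]\to[0,\pi]$ with $\psi'(0)=\psi'(1)=0$ and $\psi'(p)^2p(1-p)\le1+\eps$. It exists because $\int_0^1\varphi'=\pi$. The attack keeps numbers $b_1,\dots,b_w$, initially $1$, with sum $b$. In each round it computes
\begin{align*}
\bar p=\sum_a\frac{b_a}{b}X_a,\quad z_a=\psi'(\bar p)^2(X_a-\bar p)^2,\quad e_a=\frac{w^2b_a^2}{b^2}z_a,
\end{align*}
and sets the bit to $1$ with probability $\sin^2(\psi(\bar p)/2)$. Note that $z_a=O_\eps(1)$ and $\sum_ab_az_a\le(1+\eps)b$.

Let $N=\lceil\sqrt{\ln w\ln n}\rceil$. Each round is afterwards marked independently with probability $\vartheta=(1-\eps)N/\ell$. At the first $N$ marks, every $b_a$ is multiplied by $1-\gamma_0w^2z_a/b^2$, where $\gamma_0=(1-\eps)/(2(1+\eps)N)$.

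An update lowers $b^2$ by at most $2(1+\eps)\gamma_0w^2$. So $b^2\ge\eps w^2$ throughout, all factors are $1-o(1)$, and $e_a\le M$ for a constant $M=M(\eps)$. An update lowers $b_a^2$ by $(2-o(1))\gamma_0e_a$. So for each $a$, the sum of $e_a$ over all updates is at most $(1+O(\eps))N$.

With probability $1-o(1)$ there are at most $N$ marks. The process
\begin{align*}
\exp\Big(\frac{\eps}{M}\Big[(1-\eps)\vartheta\sum_{\text{all rounds}}e_a-\sum_{\text{marked rounds}}e_a\Big]\Big)
\end{align*}
is a supermartingale. So the bracket exceeds $\eps N$ with probability at most $e^{-\eps^2N/M}=o(1/w)$. Hence, with probability $1-o(1)$,
\begin{align}
\sum_{\text{all rounds}}e_a\le(1+O(\eps))\ell\qquad\text{for all }a\le w. \label{eq:acc}
\end{align}

\textit{Leaving out one defective.} Fix $a$. Let $\bar p_a$ be the weighted mean of the other $w-1$ symbols, so that
\begin{align*}
\bar p-\bar p_a=\frac{b_a(X_a-\bar p)}{b-b_a}=O_\eps(1/w).
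\end{align*}
Let $\psi_a$ be the point of $[\eps/w,\pi-\eps/w]$ closest to $\psi(\bar p_a)$. Let $P$ be the true law of the bit, and let $Q$ be the law with $\psi_a$ in place of $\psi(\bar p)$. Put $d=|\psi(\bar p)-\psi_a|$ and $\varrho=d/\sin\psi_a$. Taylor's formula for the cosine gives
\begin{align*}
\chi^2(P\|Q)\le d^2(1+\varrho/2)^2,\qquad|P/Q-1|\le\varrho(2+\varrho).
\end{align*}
If $\bar p$ lies in a small enough fixed neighborhood of $\{0,1\}$, then $d\le2\eps/w$ and $\varrho\le3$. In that case $\expn_P(P/Q)^\eps\le1+\eps\chi^2\le1+25\eps^3/w^2$. Otherwise $\varrho=o(1)$ and $w^2d^2=e_a+o(1)$, and $\expn_P(P/Q)^\eps\le1+\frac12\eps(1+\eps+o(1))\chi^2$. In both cases
\begin{align}
\expn_P(P/Q)^\eps\le\exp\left(\frac{\eps(1+2\eps)(e_a+\eps)}{2w^2}\right). \label{eq:renyi}
\end{align}

Let $L_a$ be the sum of $\ln(P/Q)$ over all rounds. By~\eqref{eq:renyi} and Markov's inequality, the probability that~\eqref{eq:acc} holds and $L_a>(1+O(\eps))\ell/(2w^2)+\eps\ln n$ is at most $n^{-\eps^2}$. For small $\eps$, this threshold is below $(1-\zeta/4)\ln n$.

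Now fix the marks, the coins of the tester, and all defectives except $j_a$. If all bits are drawn from $Q$, their law depends on $j_a$ only through the symbols $X_a$ in the at most $N$ updating rounds. Substituting all possible strings for these symbols gives $2^N$ laws that do not depend on $j_a$, and whose sum dominates this law. So under $Q$ we have $\hat\jmath=j_a$ with probability at most $2^N/(n-c)$. Changing measure and summing over $a$, the tester succeeds with probability at most
\begin{align*}
o(1)+w\left(n^{-\eps^2}+\frac{2^Nn^{1-\zeta/4}}{n-c}\right)=o(1).
\end{align*}
\end{IEEEproof}

\subsection{Thresholds}

Treating the bulk and the last defectives one after the other would add the two costs. To pay only their maximum, we use one weighted test that becomes a Tardos test on the items of maximal weight.

\begin{proposition}\label{prop:thr}
Consider an unknown gap, and let $s>0$ satisfy $s^2/m\to\infty$ and $w+s=o(c)$. Put $l'=\max(0,l-s)$, $u'=\min(c,u+s)$ and $w'=u'-l'$, and let $D'$ be given by~\eqref{eq:Dthr} for $(l',u')$. Then maximal recovery for $(l,u)$ is possible with
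\begin{align*}
(2+O(\eps))\max(w',D')^2\,(\ln n+O_\eps(\ln c))
\end{align*}
tests. No relation between $c$ and $n\ge c$ is needed.
\end{proposition}

\begin{IEEEproof}
Note that $w'\to\infty$ and $D'^2/c\to\infty$. Take $\eta=\eps$ and $\Omega=c/w'$. Put $\mu_j=\omega_j/\Omega$, $\bar\mu=1/\Omega$ and $\rho=l'/(c-w')$. Item $j$ gets the bias range from $a_j=(1-\mu_j)\rho$ to $b_j=a_j+\mu_j$. Its length in the coordinate $\varphi$ is $d_j=\mu_jA(\mu_j)$, where
\begin{align*}
A(\mu)=\int_0^1\varphi'((1-\mu)\rho+\mu t)\,dt.
\end{align*}
We have $A(1)=\pi$ and $w'A(\bar\mu)=\pi D'$.

\textit{An inequality.} If $\sum_{j\in\cC}\mu_j\le(1+\eps)w'$, then
\begin{align}
\sum_{j\in\cC}\mu_jA(\mu_j)^2\le(1+2\eps)\,w'\max(\pi,A(\bar\mu))^2. \label{eq:energy}
\end{align}
To prove this, pass to a subsequence on which $\rho$ converges. If the limit is in $(0,1)$, then $A(\bar\mu)\sim A(0)$. Since $A$ is convex, $A\le\max(A(0),\pi)$, and~\eqref{eq:energy} follows.

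By symmetry it remains to treat $\rho\to0$, where $A(\bar\mu)\to\infty$. Let $A_0(\mu)=2/(\sqrt{\rho+\mu}+\sqrt\rho)$, and fix a small $\zeta>0$. We have $A\ge A_0$ everywhere, and $A\le A_0/(1-2\zeta)$ for $\mu\le\zeta$. The function
\begin{align*}
\mu A_0(\mu)^2=4-\frac{8\sqrt\rho}{\sqrt{\rho+\mu}+\sqrt\rho}
\end{align*}
is nonnegative, nondecreasing and concave. So the terms with $\mu_j\le\zeta$ sum to at most $(1+\eps)w'A(\bar\mu)^2/(1-2\zeta)^2$. By~\eqref{eq:phi} the other terms sum to $O(w'/\zeta)$, which is negligible. This proves~\eqref{eq:energy}.

\textit{The test.} Draw $t$ uniformly from $(-\eps,1+\eps)$. Let $\tilde t$ be the closest point of $[\tau,1-\tau]$, where $\tau=w'^{-3/4}$, and set $\varphi(p_j(t))=\varphi(a_j)+d_j\tilde t$. With $\alpha=\frac\pi2-\eps$, let
\begin{align*}
B_y(t)=2\alpha\tan(\alpha(y-t))\qquad(0\le t\le1,\ y\in\{0,1\}),
\end{align*}
and interpolate linearly to $0$ at $-\eps$ and $1+\eps$. The round is bad if $t<0$ and $Y=1$, or if $t>1$ and $Y=0$. We have $G_y=2\alpha^2$ on $(0,1)$. Outside this interval $G_Y=0$ unless the round is bad, and $G_Y=O_\eps(1)$ always.

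By~\eqref{eq:energy} we may use~\eqref{eq:score} with $H=(1+2\eps)\pi^2\max(w',D')^2/c$. Lemma~\ref{lem:drift} then gives (T2) with
\begin{align*}
r=\frac{1-O(\eps)}{2\max(w',D')^2}.
\end{align*}

For (T1), note that $\min(b_j,1-a_j)$ is concave and nondecreasing in $\mu_j$. As $\mu_j\ge\eps\bar\mu$, \eqref{eq:phi} gives $A(\mu_j)=O_\eps(A(\bar\mu))$. The mean of the sine over $[\varphi(a_j),\varphi(b_j)]$ is $2/A(\mu_j)$. By concavity $\sin\varphi(p_j)\ge2\tau/A(\mu_j)$, so $|U_j|\le A(\mu_j)/\tau$. Also $\kappa\le1/(\bar\mu w'A(\bar\mu)^2)$ and $|\xi_j|=O_\eps(\kappa\bar\mu A(\bar\mu))$. Hence $|\xi_jU_j|=O_\eps(1/(w'\tau))=o(1)$ and $\xi_j^2=O_\eps(\kappa/c)=O_\eps(r)$.

For (T3), $\omega(\cC)\ge c$ implies that the $a_j$ of all defectives sum to at most $l'$. Consider a pool with biases $a_j$. If $l'=0$, its count is $0$. Otherwise the count has mean $l-d$ for some $d\ge s$, and variance at most $m+d$. So it exceeds $l$ with probability at most $(m+d)/d^2=o(1)$. By~\eqref{eq:der} and Cauchy--Schwarz, moving from $a_j$ to the biases at $\tilde t=\tau$ changes this probability by at most $\tau(\sum_{j\in\cC}d_j^2)^{1/2}$. This is $o(1)$, because $d_j^2\le16\mu_j$ by~\eqref{eq:phi}. The case $t>1$ is symmetric.

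\textit{The end of the search.} Apply Proposition~\ref{prop:boost} with $\Lambda=(1+\eps)\ln n$. With probability $1-o(1)$, only defectives are accused, and fewer than $w'$ remain after the last stage. Continue as long as the number $k$ of remaining defectives is at least $w$. In the analysis, also stop at a false accusation.

In the continuation, put $\min(l,c-k)$ accused items in every pool and leave out the other accused items. Unaccused items are treated as before with $\mu_j=1$. Since $k\tau^2=o(1)$, with probability $1-o(1)$ the count is $\min(l,c-k)\le l$ if $t<0$, and $\min(l+k,c)\ge u$ if $t>1$. So $\pr(\text{bad})=o(1)$, while (T1) and (T2) hold as before. The second part of Proposition~\ref{prop:boost} completes the proof.
\end{IEEEproof}

\subsection{Wide gaps and counting}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:max}(a) and (c)]
In (a) we have $m\ge w$. So $w\to\infty$, and Proposition~\ref{prop:ex} gives $\sqrt c\ll D\ll c$. Since $g=o(c)$, maximal recovery is almost complete. The lower bound thus follows from Theorem~\ref{thm:alm} and Proposition~\ref{prop:last}.

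For the upper bound, apply Proposition~\ref{prop:thr} with $\sqrt m\ll s\ll w$, so that $w'\sim w$. At relative position $t$ in $[l'/c,u'/c]$, the concave function $p(1-p)$ is at least $\min(t,1-t)$ times its maximum on that interval. So the two added end pieces contribute at most $4\sqrt{s/w}\,D'$ to $D'$, and $D'\sim D$.

In (c) the lower bound is Proposition~\ref{prop:last} with $w=2E+1$. For the upper bound, take $l=\lfloor(c-w)/2\rfloor$ and $u=l+w$. Checking whether $Y>l+E$ simulates a test with these thresholds. Its effective size is asymptotic to $2w/\pi<w$, so (a) gives the result.
\end{IEEEproof}

\subsection{Narrow gaps}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:max}(b)]
Each test yields at most one bit. So~\eqref{eq:fano} with $k=c$ and any symmetric attack gives the lower bound for both goals.

For the upper bound, note first that Proposition~\ref{prop:thr} with $s=R\sqrt m$ solves any instance with $w^2=o(m)$ in $O(R^2c\ln n)$ tests, where $R\to\infty$ arbitrarily slowly. We call this the \textit{crude scheme}, and use it to complete an approximate solution.

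\textit{Approximation.} Use $\ell_1=\lceil(1+\eps)c\log_2n\rceil$ independent pools of bias $p=(l+u)/2c$. Then $cp(1-p)\ge m/4\gg w^2$. For a set $S$ of size $c$, let $\mathbf Y^S$ record which pools contain at least $u$ items of $S$. Fix a small $\zeta>0$. The count falls in the gap with probability $o(1)$, so with probability $1-o(1)$ the outcomes are within Hamming distance $\zeta\ell_1$ of $\mathbf Y^{\cC}$. Choose any $S$ for which they are within this distance of $\mathbf Y^S$.

Consider a fixed $S$ with $|S\cap\cC|=tc$. By the bivariate central limit theorem, $\mathbf Y^S$ and $\mathbf Y^{\cC}$ agree in a given position with probability $\frac12+\frac1\pi\arcsin t+o(1)$, uniformly in $t$. Moreover
\begin{align*}
\tfrac2\pi\arcsin t\le\tfrac2\pi t+\left(1-\tfrac2\pi\right)t^3\le2^t-1 .
\end{align*}
The first inequality follows from the power series of the arcsine. For the second, the series of $2^t-1-\frac2\pi t$ has nonnegative coefficients with sum $1-\frac2\pi$ and mean exponent $(2\ln2-\frac2\pi)/(1-\frac2\pi)<3$, so Jensen's inequality applies.

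The agreement probability is thus at most $2^{t-1}+o(1)$. With $h$ the binary entropy, the two words are within distance $2\zeta\ell_1$ with probability at most
\begin{align*}
2^{\ell_1(h(2\zeta)-(1-2\zeta)(1-t)+o(1))}.
\end{align*}
For $t\le1-\eps$ and $\zeta$ small, this is at most $n^{-(1+\eps/2)(1-t)c}$. There are at most $2^cn^{(1-t)c}$ such sets $S$, so a union bound excludes them all. Letting $\eps\to0$, we obtain a set $S$ with $|\cC\setminus S|=o(c)$ from $(1+o(1))c\log_2n$ tests.

\textit{Verification.} Divide the items outside $S$ at random into $c^3$ groups, and treat each group as one item. With probability $1-o(1)$ no group contains two defectives. The crude scheme on these $c^3+c$ items takes $O(R^2c\ln c)=o(c\ln n)$ tests. It certifies $c-o(c)$ members of $S$ as defective.

\textit{Completion.} Set aside $c-k$ certified defectives, where $k/c\to0$ sufficiently slowly. Let $l''$ be an integer nearest to $l(k-w)/(c-w)$. Then $0\le l''\le k-w$ and $0\le l-l''\le c-k$. Adding $l-l''$ of the items set aside to every pool gives an instance with $k$ defectives and thresholds $(l'',l''+w)$. It satisfies
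\begin{align*}
\min(l''+w,\,k-l'')\ge km/c-\tfrac12\gg w^2.
\end{align*}
So the crude scheme finds all but $g$ of these defectives in $O(R^2k\ln n)=o(c\ln n)$ tests.
\end{IEEEproof}

\section{Discussion}
\label{sec:disc}

For $D\gg\sqrt c$, every interval model has asymptotically the capacity of the fingerprinting game with $D$ pirates. The agreement of simple and joint capacities, which is exceptional among the channels of~\cite{laarhoven14}, holds throughout this range. Given the score functions, the schemes of Theorem~\ref{thm:alm} and Theorem~\ref{thm:max}(a) and (c) use $O(n)$ arithmetic operations per test for fixed $\eps$. Our scheme for narrow gaps uses an exhaustive search.

Wide gaps exhibit two competing bottlenecks. If $w=o(c)$ and $l/c\to\rho\in(0,1)$, then $D\sim w/(\pi\sqrt{\rho(1-\rho)})$. So the last defectives determine the cost when $\rho(1-\rho)>1/\pi^2$, that is, for $\rho$ between about $0.114$ and $0.886$. For thresholds closer to the ends, maximal recovery costs no more than almost complete recovery, to first order.

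The two goals also make different use of large outcome alphabets. For almost complete recovery, counting with error $E$ takes a quarter of the tests needed after reducing each answer to one bit at a central threshold. For maximal recovery, this reduction loses nothing.

\section{Open problems}
\label{sec:open}

\subsection{The critical window}

We have not determined the constants when $D=\Theta(\sqrt c)$, a range that includes fixed thresholds. There the fluctuations of the count are comparable to the gap, and our local expansions no longer apply.

\subsection{Gaps of linear size}

Theorem~\ref{thm:cap} and Proposition~\ref{prop:last} allow $w=\Theta(c)$, but our matching upper bounds on the number of tests do not. What is $\lmax$ in that range? The same question is open for general interval models, where the best place to expose the bulk may differ from the best place to expose the last defectives.

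\subsection{Attacks with partial knowledge of the pool}

Identity~\eqref{eq:der} needs the current bias to be hidden from the attack. It would be interesting to know how the effective coalition size changes when the attack also sees a noisy estimate of the pool size.

\end{document}
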